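\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Fictitious Play in Honeypot Signaling Games: Almost-Sure Limits for Two Liveness Levels and a Convergent Variant for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu et al.\ model honeypot deployment in cyber--physical systems as a signaling game in which normal nodes follow a fixed signal distribution. Their convergence theorem for fictitious play covers two liveness levels and honeypot ratios slightly off the optimum. It excludes one normal-node strategy and gives no rate, and its proof treats normal-form play, where complete contingent plans are observed. We analyze their learning algorithm itself, in which types are random and only realized play is observed. For two levels, every honeypot ratio, every fully mixed normal-node strategy and arbitrary tie-breaking, we prove that the estimates approach the equilibrium set almost surely, and we identify their limit set. It is a single point except at the lower of two threshold ratios. The upper threshold is always the optimal ratio, yet learning at exactly this ratio selects a suboptimal equilibrium. At every other ratio above the lower threshold, the error obeys a law of the iterated logarithm with an explicit constant. For any finite number of levels, we give the optimal ratio in closed form. We also show that a variant with fixed tie-breaking, in which the defender learns only from normal nodes, approaches the equilibrium set at rate $O(\sqrt{\log t/t})$ for every ratio.
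\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{T}{he} operator of a cyber--physical system (CPS) can discourage intrusion by hiding honeypots among its working nodes. An attacker who cannot tell the two apart risks exposure with every attack. The operator must therefore decide how many honeypots to deploy and how active they should appear.

Signaling games describe the resulting asymmetry of information. Carroll and Grosu \cite{carroll} use them to study disguised hosts, and Pawlick et al.\ \cite{pawlick} add evidence that can expose the disguise. Xu, Chen, Wang, Cheng and Hu \cite{xu} take the liveness of a node, high or low, as its signal, and fix the signal distribution $\gamma$ of the normal nodes. They list all equilibria and reduce the choice of the honeypot ratio to a comparison of three utilities. Dritsoula et al.\ \cite{dritsoula} study a related classification game with a nonstrategic normal type through a best-response equivalent zero-sum game.

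Whether players learn such equilibria is a separate question. Fictitious play converges in zero-sum games \cite{robinson} and in nondegenerate $2\times n$ games \cite{berger}, although its rate in zero-sum games can be an arbitrarily small power of time \cite{abernethy}. For signaling games, Fudenberg and He \cite{fudenberg} characterize steady states of learning in large populations. Sahitaj et al.\ \cite{sahitaj} prove local convergence of first-order methods to strict separating equilibria, whereas the equilibrium sought by a honeypot defender is mixed.

The closest result is \cite[Theorem~4]{xu}. It asserts that fictitious play converges if $\gamma$ avoids one exceptional value and the honeypot ratio is a small perturbation of the optimum. The proof applies Berger's theorem to the $2\times4$ normal form, in which the defender sees the attacker's response to both signals in every round. In the algorithm of \cite{xu}, however, types are random and the defender sees only the response to the signal that was sent. Its own choices then bias its sample, and Berger's theorem does not cover this process.

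We analyze the process directly and extend the model to $K$ liveness levels. Throughout, normal nodes use every level with positive probability, and the payoffs satisfy the $K$-level form \eqref{assume} of the constraints in \cite{xu}. The contributions are the following.
\begin{enumerate}
\item For $K=2$, we determine the almost-sure limit set of the algorithm of \cite{xu} for every honeypot ratio, without a nondegeneracy condition and under arbitrary tie-breaking (Theorem~\ref{thm:main}). When the equilibrium is unique and mixed, we obtain the exact almost-sure rate, including its constant (Theorem~\ref{thm:lil}).
\item For every $K$, we prove a finite-time bound of order $\sqrt{\log t/t}$ for a variant with fixed tie-breaking in which the defender learns only from normal nodes (Theorem~\ref{thm:K}). The bound also holds at degenerate ratios.
\item We give the optimal ratio by one formula for every $K$ (Theorem~\ref{thm:opt}). For the variant, we give a perturbation of this ratio under which the strategies learned in $T$ rounds lose $O((\log T/T)^{1/3})$ utility with high probability (Corollary~\ref{cor}).
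\end{enumerate}

Sections~\ref{sec2}--\ref{sec4} treat the model, its equilibria and the optimal ratio. Section~\ref{sec5} contains the convergence results. Section~\ref{sec6} evaluates them on examples, and Section~\ref{sec7} lists the questions that remain open.

\begin{table}[h]
\centering
\caption{Main Notation}
\begin{tabular}{cl}
\toprule
Notation & Meaning\\
\midrule
$p$, $\rho=p/(1-p)$ & Honeypot ratio, honeypots per normal node\\
$\gamma_m$, $x_m$ & Probability of level $m$ for a normal node, for a honeypot\\
$a_m$ & Probability of attack at level $m$\\
$r_m$, $d_m$ & Gain of an attacked honeypot, loss of an attacked normal node\\
$c_m$, $\beta$, $c_a$ & Signaling, maintenance and attack costs\\
$s_m=r_ma_m-c_m$ & Score of level $m$\\
$\kappa_m$ & Value of $x_m$ at which the attacker is indifferent\\
\bottomrule
\end{tabular}
\end{table}

\section{Signaling Game Model}\label{sec2}

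\subsection{Types, Messages and Strategies}
A node is a honeypot with probability $p\in(0,1)$ and is normal otherwise. It displays a level $m\in\{1,\dots,K\}$, where $K\ge2$. A normal node displays $m$ with a fixed probability $\gamma_m>0$. A honeypot chooses a distribution $x$ in the simplex $\Delta_K$. On seeing $m$, the attacker attacks with probability $a_m\in[0,1]$. We write
\[
\pi_0=p,\qquad \pi_m=(1-p)\gamma_m\quad(m\ge1),\qquad \underline\pi=\min_{m\ge1}\pi_m .
\]
Every level has positive probability, so the posterior probability of a honeypot at level $m$ is $px_m/(px_m+\pi_m)$.

\subsection{Utility Functions}
A honeypot at level $m$ costs $\beta+c_m$. An attack on it gives $r_m$ to the defender and $-r_m-c_a$ to the attacker. An attack on a normal node gives $-d_m$ to the defender and $d_m-c_a$ to the attacker. There are no other payoffs. We assume
\begin{equation}\label{assume}
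d_m>c_a>0\ \text{ for all } m,\qquad c_1=0,\quad r_1>\beta>0,\qquad c_m>0,\quad r_m-c_m>r_1\ \text{ for } m\ge2 .
\end{equation}
For $K=2$ we call the levels $L=1$ and $H=2$. The game of \cite{xu} is the case $(r_L,r_H)=(\alpha,f\alpha)$, $(d_L,d_H)=(g\alpha,hg\alpha)$, $c_H=c_d$ and $\gamma_H=\gamma$.

\subsection{Equilibrium Concept}
\begin{Definition}[\cite{xu}]
A profile $(x,a)$ is a $\gamma$-perfect Bayesian Nash equilibrium ($\gamma$-PBNE) if $x$ is optimal for the honeypot against $a$, and each $a_m$ is optimal for the attacker under its posterior at $m$. We denote the set of these profiles by $\mathcal E$.
\end{Definition}

\section{Equilibrium Analysis}\label{sec3}
Define
\begin{equation}\label{kappa}
k_m=\gamma_m\frac{d_m-c_a}{r_m+c_a},\qquad \kappa_m=\frac{k_m}{\rho},\qquad \rho^*=\sum_mk_m,\qquad p^*=\frac{\rho^*}{1+\rho^*}.
\end{equation}
The honeypot earns $\langle x,s\rangle-\beta$, where $s_m=r_ma_m-c_m$. The posterior gain from attacking at level $m$ is a positive multiple of $\kappa_m-x_m$. We measure the failure of equilibrium by
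\begin{equation}\label{gap}
\Gamma(x,a)=\max_ms_m-\langle x,s\rangle+\sum_mr_m\bigl[(\kappa_m-x_m)^+-a_m(\kappa_m-x_m)\bigr].
\end{equation}
This is the regret of the honeypot plus a positively weighted sum of the regrets of the attacker. On $\Delta_K\times[0,1]^K$ it is nonnegative and vanishes exactly on $\mathcal E$. Substituting $r_ma_m=s_m+c_m$ gives, for every $x\in\mathbb R^K$,
\begin{equation}\label{G}
\Gamma(x,a)=G(s,\kappa-x),\qquad G(s,z)=\max_ms_m-\langle\kappa,s\rangle+\sum_m(r_mz_m^+-c_mz_m).
\end{equation}
The function $G$ is convex, piecewise linear and positively homogeneous.

\begin{Remark}\label{rem:zs}
As in \cite{dritsoula}, the best responses are those of a zero-sum game, here with payoff $\langle x,s\rangle-\sum_mr_m\kappa_ma_m$. Hence $\mathcal E\neq\emptyset$, and Robinson's theorem \cite{robinson} shows that \emph{normal-form} fictitious play approaches $\mathcal E$ for all $K$, $p$ and $\gamma$. This observation does not apply to the random processes of Section~\ref{sec5}.
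\end{Remark}

\begin{Lemma}\label{lem:eq}
If $p>p^*$, the unique $\gamma$-PBNE has $x_m=\kappa_m$ for $m\ge2$ and $a_m=c_m/r_m$ for all $m$.
\end{Lemma}
\begin{IEEEproof}
Since $\sum_m\kappa_m<1$, some level has $x_m>\kappa_m$. In equilibrium it is not attacked and its score is maximal, so $-c_m\ge s_1\ge0$. Thus only level $1$ can have $x_m>\kappa_m$, and the maximal score is $0$. A level with $x_m<\kappa_m$ would have score $r_m-c_m>0$. Hence $x_m=\kappa_m>0$ for $m\ge2$, and all scores vanish. Conversely, this profile has $\Gamma=0$.
\end{IEEEproof}

For $K=2$, put $p_1=k_H/(1+k_H)$, so that $\kappa_H<1$ exactly when $p>p_1$. The thresholds $p_1<p^*$ are called $p_1$ and $p_2$ in \cite{xu}. By \cite[Theorem~2]{xu}, $\mathcal E$ is a segment at these two ratios and a point at all others.

\section{Optimal Defense Strategy}\label{sec4}
Following \cite{xu}, the network average utility of a profile is the defender's expected payoff per normal node:
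\[
U(x,a;p)=\rho\bigl(\langle x,s\rangle-\beta\bigr)-\sum_m\gamma_md_ma_m .
\]

\begin{Theorem}[Optimal honeypot ratio]\label{thm:opt}
The maximum of $U$ over all $p\in(0,1)$ and all $\gamma$-PBNEs is
\[
U^*=-\beta\rho^*-\sum_m\frac{\gamma_md_mc_m}{r_m}.
\]
It is attained only at $p=p^*$, $x=\kappa$, $a_m=c_m/r_m$. For $p>p^*$, the equilibrium utility is $U^*-\beta(\rho-\rho^*)$.
\end{Theorem}
\begin{IEEEproof}
Using $a_m=(s_m+c_m)/r_m$ and $\rho\sum_m(x_m-\kappa_m)=\rho-\rho^*$, we obtain for every profile
\begin{equation}\label{Udiff}
U-U^*=\rho\sum_m(x_m-\kappa_m)(s_m-\beta)-\sum_m\Bigl(\frac{\gamma_md_m}{r_m}-k_m\Bigr)s_m .
\end{equation}
Consider an equilibrium. If $x_m<\kappa_m$, then $s_m=r_m-c_m>\beta$. If $x_m>\kappa_m$, then $s_m=-c_m<\beta$. So the first sum is negative unless $x=\kappa$.

All scores are nonnegative: a level with $x_m>0$ has $s_m\ge s_1\ge0$, and a level with $x_m=0$ is attacked. Also $\gamma_md_m/r_m>k_m$. Therefore $U\le U^*$, with equality exactly when $x=\kappa$ and $s=0$. This forces $p=p^*$, where the profile is indeed an equilibrium. The last assertion follows from Lemma~\ref{lem:eq} and \eqref{Udiff}.
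\end{IEEEproof}

For $K=2$, the maximum in \cite[Theorem~3]{xu} is therefore always attained by the third candidate.

\section{Fictitious Play Learning}\label{sec5}

\subsection{Learning Rules}
Nature draws independent variables $\omega_t\in\{0,\dots,K\}$ with probabilities $\pi_0,\dots,\pi_K$. The value $0$ stands for a honeypot, and $m\ge1$ for a normal node at level $m$.

Let $N_m(t)$ count the signals $m$ up to round $t$, and let $A_m(t)$ count those that were attacked. Let $N_m^\circ(t)$ and $A_m^\circ(t)$ be the same counts over normal nodes only, and let $N_0^\circ(t)$ count the honeypot rounds. As in \cite{xu}, the attacker estimates $x$ by
\begin{equation}\label{xhat}
\hat x_m(t)=\frac1p\Bigl(\frac{N_m(t)}{t}-\pi_m\Bigr).
\end{equation}
These numbers sum to one but may be negative. With $q_m=\pi_m+p\kappa_m$, the condition $\hat x_m(t)<\kappa_m$ reads $N_m(t)<q_mt$.

\begin{algorithm}[h]
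\caption{Fictitious play with on-path observations}
\begin{algorithmic}
\STATE \textbf{Input:} $p$, $\gamma$, the payoffs, and any $\hat a(0)\in[0,1]^K$.
\FOR{$t=1,2,\dots$}
\STATE Draw $\omega_t$. If $\omega_t\ge1$, the signal is $m=\omega_t$. Otherwise $m$ maximizes $r_m\hat a_m(t-1)-c_m$.
\STATE The attacker computes $\hat x(t)$. It attacks if $\hat x_m(t)<\kappa_m$ and abstains if $\hat x_m(t)>\kappa_m$.
\STATE The defender computes $\hat a(t)$ by Rule A or Rule B.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Rule A.} The defender uses $\hat a_m=A_m/N_m$. Ties may be broken in any way that depends on the past, on private randomization and, for the attacker, on the current signal. For $K=2$ this is Algorithm~1 of \cite{xu}.

\textbf{Rule B.} The defender uses $\hat a_m=A_m^\circ/N_m^\circ$. In a tie, the honeypot takes the lowest maximizing level and the attacker abstains.

Under both rules, $\hat a_m$ keeps its initial value while its denominator is zero. Let $\mathcal F_t$ contain the history through round $t$ and the players' randomization for round $t+1$. Then $\omega_{t+1}$ is independent of $\mathcal F_t$. The \emph{drift} of a process is its expected next increment given $\mathcal F_t$. We need two standard facts.

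\begin{Lemma}\label{lem:visits}
Let an adapted real process have increments bounded by $C$. Suppose that before a stopping time its drift is always at least $c>0$, or always at most $-c$. Then the number $V$ of its visits to $[-B,B]$ before that time satisfies $\mathbb Ee^{\lambda V}\le2$ for some $\lambda=\lambda(B,C,c)>0$.
\end{Lemma}
\begin{IEEEproof}
A visit $j$ rounds after the first one requires the stopped martingale part to move by at least $cj-2B$. By Azuma's inequality, this has probability exponentially small in $j$. Summing over $j\ge n$ gives a uniform exponential bound on $\Pr(V>n)$.
\end{IEEEproof}

\begin{Lemma}[Strassen \cite{strassen64,strassen67}]\label{lem:strassen}
Let $M$ be a martingale with bounded increments whose predictable variation satisfies $\langle M\rangle_T/T\to\sigma^2>0$ almost surely. Then, almost surely, the functions $u\mapsto M_{\lfloor uT\rfloor}/(\sigma\sqrt{2T\log\log T})$ on $[0,1]$ are relatively compact in the uniform norm. Their limit points are exactly the absolutely continuous $f$ with $f(0)=0$ and $\int_0^1\dot f^2\le1$.
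\end{Lemma}

\subsection{Convergence Analysis for Two Levels}
Let $K=2$ and use Rule A. In this subsection and the Appendix, write
\[
x=\hat x_H,\qquad e_H=\hat a_H,\qquad e_L=1-\hat a_L,\qquad F_H=\kappa_H>0,\qquad F_L=1-\kappa_L<1 .
\]
Thus $e_m$ is the average, over the occurrences of $m$, of an indicator that equals $1$ when $x<F_m$ and $0$ when $x>F_m$. The honeypot follows the sign of
\begin{equation}\label{D}
D=s_H-s_L=r_He_H+r_Le_L-C_0,\qquad C_0=r_L+c_H\in(r_L,r_H).
\end{equation}
Let $b_t=1$ if a honeypot would send $H$ in round $t$, and $b_t=0$ otherwise. The conditional probability of signal $m$ is $\nu_m(b_t)$, where $\nu_H(b)=\pi_H+pb$ and $\nu_L(b)=\pi_L+p(1-b)$.

We first pass to rescaled limits, a standard device in queueing and stochastic approximation \cite{dai,bhs}.

\begin{Lemma}\label{lem:fluid}
Almost surely, every sequence $T_n\to\infty$ has a subsequence along which $N_m(\lfloor T_n\tau\rfloor)/T_n$, $x(\lfloor T_n\tau\rfloor)$ and $e_m(\lfloor T_n\tau\rfloor)$ converge locally uniformly in $\tau>0$. Denote such a \emph{fluid limit} by the same letters, and put $z_m=\tau(F_m-x)$. There are measurable functions $b,\chi_H,\chi_L$ with values in $[0,1]$ such that
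\begin{equation}\label{fl1}
\tau x=\int_0^\tau b,\qquad N_m=\int_0^\tau\nu_m(b),\qquad N_me_m=\int_0^\tau\nu_m(b)\chi_m,
\end{equation}
and, almost everywhere,
\begin{equation}\label{fl2}
b=\mathbf 1\{D>0\}\ \text{ where }D\ne0,\qquad \chi_m=\mathbf 1\{z_m>0\}\ \text{ where }z_m\ne0 .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
The martingale strong law gives $N_m(t)=\sum_{j\le t}\nu_m(b_j)+o(t)$. The counts $N_m$, $N_me_m$ and $\sum_{j\le t}b_j$ have increments in $[0,1]$, and those of $N_me_m$ do not exceed those of $N_m$. The Arzel\`a--Ascoli theorem gives limits satisfying \eqref{fl1}. The ratios converge because $N_m(\tau)\ge\underline\pi\tau$. A strict sign of $D$ or $z_m$ in the limit holds on a neighborhood for all large $n$, which gives \eqref{fl2}.
\end{IEEEproof}

Call $\tau>0$ a \emph{tie} if $D(\tau)=0$, and call each component of $\{D\ne0\}$ a \emph{leg}. On a leg, $b$ is constant and $x$ is monotone. Almost everywhere,
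\begin{equation}\label{derivs}
\dot z_m=F_m-b,\qquad \dot e_m=\nu_m(b)(\chi_m-e_m)/N_m,\qquad |\dot x|\le1/\tau .
\end{equation}
For $z\ne z'$, let $\phi(z,z')=((z')^+-z^+)/(z'-z)$. As a chord slope of a convex function, $\phi$ is symmetric and nondecreasing in each argument.

\begin{Lemma}\label{lem:legs}
If $0<F_H<1$, every solution of \eqref{fl1}--\eqref{fl2} has the following properties.
\begin{enumerate}
\item[(a)] Both endpoints of every leg lie in $(0,\infty)$, and $0<x<1$. At ties, $e_H$ lies in a fixed compact subset of $(0,1)$.
\item[(b)] A tie with $z_Hz_L>0$ is isolated.
\item[(c)] If $0<F_m<1$ and $(\tau_0,\tau_1)$ is a leg, then
\[
e_m(\tau_1)=w_me_m(\tau_0)+(1-w_m)\,\phi\bigl(z_m(\tau_0),z_m(\tau_1)\bigr),\qquad 0<w_m\le(\tau_0/\tau_1)^{\underline\pi}.
\]
\item[(d)] Let $\tau$ be a tie. If $e_H$ is monotone on the ties in $(0,\tau]$, with limit $e^0$ at $0$, then $|x(\tau)-F_H|\le C|e_H(\tau)-e^0|$, where $C$ depends only on the game. In particular, if $e_H$ is constant on all ties, then $x\equiv F_H$ and $D\equiv0$.
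\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
(a) If $b=1$ on an interval $(0,\tau)$, then $e_H=0$ there. If $b=1$ on $(\tau,\infty)$, then $e_H\to0$. Both lead to $D<0$ by \eqref{D}, contradicting \eqref{fl2}. Likewise $b=0$ on such an interval leads to $D>0$. This proves the first sentence. At a tie, $(C_0-r_L)/r_H\le e_H\le C_0/r_H$.

(b) Near the tie, $\chi_H$ and $\chi_L$ are both $1$ or both $0$. By (a) and \eqref{derivs}, $D$ is strictly monotone there.

(c) On a leg, $\nu_m(b)$ is constant and $z_m$ is affine and nonconstant. So $\phi$ is the fraction of the leg on which $z_m>0$, and the formula holds with $w_m=N_m(\tau_0)/N_m(\tau_1)$. The bound follows from $\dot N_m/N_m\ge\underline\pi/\tau$.

(d) The function $R=z_H^+-e_Hz_H$ is locally Lipschitz and tends to $0$ at $0$. Since $\dot z_H=0$ almost everywhere on $\{z_H=0\}$, we have almost everywhere
\[
\dot R=(\chi_H-e_H)\dot z_H-z_H\dot e_H=J\dot e_H,\qquad J=\frac{(F_H-b)N_H}{\nu_H(b)}-z_H .
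\]
On $(0,\tau]$ we have $|J|\le(1+1/\underline\pi)\tau$. Moreover, $J$ is constant on each leg, so the increment of $R$ over a leg is $J$ times that of $e_H$.

Integrate $\dot R$ from a tie $\tau'<\tau$ to $\tau$, separately over the legs and the set of ties. By monotonicity, the increments of $e_H$ over legs and its derivative at almost all ties have one common weak sign. Hence
\[
|R(\tau)-R(\tau')|\le(1+1/\underline\pi)\,\tau\,|e_H(\tau)-e_H(\tau')| .
\]
By (a) we may let $\tau'\to0$. The estimate follows from $R\ge\min(e_H,1-e_H)|z_H|$. If $e_H$ is constant on ties, then $z_H=0$ at every tie. No leg can then exist, because $z_H$ is strictly monotone on a leg.
\end{IEEEproof}

At $p=p^*$, every point of the equilibrium segment is a constant solution of \eqref{fl1}--\eqref{fl2}. The discrete process supplies an additional restriction.

\begin{Lemma}\label{lem:critical}
Let $p=p^*$, so that $F_H=F_L=:F$. Almost surely, every fluid limit has $e_H=e_L$ at every tie with $x=F$.
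\end{Lemma}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{Theorem}[Limit of fictitious play]\label{thm:main}
Let $K=2$ and $p,\gamma_H\in(0,1)$. Run Algorithm~1 under Rule A with any initial estimates and any tie-breaking. Almost surely, the vector $(\hat x_H,\hat a_H,\hat a_L)$ behaves as follows.
\begin{enumerate}
\item[(i)] If $p<p_1$, it converges to $(1,1,1)$.
\item[(ii)] If $p=p_1$, its set of limit points is the whole segment $\{1\}\times[\frac{r_L+c_H}{r_H},1]\times\{1\}$.
\item[(iii)] If $p_1<p<p^*$, it converges to $(\kappa_H,\frac{r_L+c_H}{r_H},1)$.
\item[(iv)] If $p=p^*$, it converges to $(\kappa_H,\frac{r_L+c_H}{r_H+r_L},\frac{r_H-c_H}{r_H+r_L})$.
\item[(v)] If $p>p^*$, it converges to $(\kappa_H,\frac{c_H}{r_H},0)$.
\end{enumerate}
All these limit points are $\gamma$-PBNEs.
\end{Theorem}
\begin{IEEEproof}
Each listed point has $\Gamma=0$. Every limit point of the process is the value of a fluid limit at $\tau=1$, so we identify the fluid limits.

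\textbf{Step 1}: Let $p>p^*$, so that $0<F_H<F_L<1$.

Call a leg $(\tau_0,\tau_1)$ \emph{rising} if $e_H(\tau_1)>e_H(\tau_0)$, or equivalently $e_L(\tau_1)<e_L(\tau_0)$. We claim that no leg is rising. For a rising leg, Lemma~\ref{lem:legs}(c) gives
\begin{equation}\label{rise}
\phi\bigl(z_H(\tau_0),z_H(\tau_1)\bigr)>e_H(\tau_0),\qquad \phi\bigl(z_L(\tau_0),z_L(\tau_1)\bigr)<e_L(\tau_0).
\end{equation}
The first slope is positive and the second is less than one. Thus $x<F_H$ at one endpoint and $x>F_L$ at the other. By Lemma~\ref{lem:legs}(b), $\tau_0$ is also the right endpoint of a leg $(\tau_{-1},\tau_0)$. If that leg is not rising, then
\begin{equation}\label{notrise}
\phi\bigl(z_H(\tau_0),z_H(\tau_{-1})\bigr)\le e_H(\tau_0),\qquad \phi\bigl(z_L(\tau_0),z_L(\tau_{-1})\bigr)\ge e_L(\tau_0).
\end{equation}
Since $\phi$ is monotone, \eqref{rise} and \eqref{notrise} imply $z_H(\tau_1)>z_H(\tau_{-1})$ and $z_L(\tau_1)<z_L(\tau_{-1})$. This is impossible, because $z_L-z_H=(F_L-F_H)\tau$ increases.

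A rising leg is therefore preceded by an infinite chain of adjacent rising legs. Each crosses $[F_H,F_L]$, so by \eqref{derivs} its length in $\log\tau$ is at least $F_L-F_H$. The endpoints thus tend to $0$ and include all ties in $(0,\tau_1]$. Lemma~\ref{lem:legs}(d) gives $x\to F_H$ along them, although every second endpoint has $x>F_L$. This contradiction proves the claim.

At almost every tie, $\dot D=0$, that is, $r_H\dot e_H=-r_L\dot e_L$. At each time $z_H<0$ or $z_L>0$, so $\dot e_H\le0$ or $\dot e_L\ge0$. Hence $\dot e_H\le0$ at almost every tie. Together with the claim, this shows that on the set of ties $e_H$ is nonincreasing and $e_L$ is nondecreasing.

Lemma~\ref{lem:legs}(d) now gives $x\to F_H$ as $\tau\to0$ through ties. The same holds through all times, since $x$ is monotone on legs. Thus $z_L>0$ and $e_L=1$ near $0$. By monotonicity, $e_L=1$ at all ties. The last part of Lemma~\ref{lem:legs}(d) yields $x\equiv F_H$, $e_L\equiv1$ and $e_H\equiv(C_0-r_L)/r_H$. This proves (v).

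\textbf{Step 2}: Let $p_1<p<p^*$, so that $F_L<F_H<1$.

If $F_L\le0$, then $x>0$ gives $e_L\equiv0$, and the last part of Lemma~\ref{lem:legs}(d) applies. Otherwise make the substitution
\[
(b,x,F_m,\chi_m,e_m,C_0)\mapsto(1-b,\,1-x,\,1-F_m,\,1-\chi_m,\,1-e_m,\,r_H+r_L-C_0),
\]
and replace $\nu_m(\cdot)$ by $\nu_m(1-\cdot)$. This reverses the signs of $z_m$ and $D$ and preserves \eqref{fl1}--\eqref{fl2}. Lemma~\ref{lem:legs} and Step 1 used no properties of $C_0$ and $\nu_m$ other than $r_L<C_0<r_H$ and $\underline\pi\le\nu_m\le1$. So Step 1 applies to the new system. In both cases the original system has $x\equiv F_H$, $e_L\equiv0$ and $e_H\equiv C_0/r_H$, which is (iii).

\textbf{Step 3}: Let $p=p^*$, and put $E=|e_H-e_L|$.

Since $z_H=z_L$, Lemma~\ref{lem:legs}(c) moves both estimates toward the same number $\phi$ over a leg $(\tau_0,\tau_1)$. Their increments have opposite signs or both vanish, so $\phi$ lies between $e_H(\tau_0)$ and $e_L(\tau_0)$. Consequently
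\begin{equation}\label{contract}
E(\tau_1)\le(\tau_0/\tau_1)^{\underline\pi}E(\tau_0).
\end{equation}
Suppose that a tie has $E>0$. By Lemma~\ref{lem:critical} it has $x\ne F$, so it is isolated and ends a leg. By \eqref{contract}, the preceding tie has a larger value of $E$. Repeating the argument gives a decreasing sequence of ties.

A positive limit of this sequence would be a nonisolated tie with $E>0$, which we have just excluded. A zero limit would make $E$ unbounded by \eqref{contract}. Hence $e_H=e_L=C_0/(r_H+r_L)$ at all ties, and Lemma~\ref{lem:legs}(d) gives (iv).

\textbf{Step 4}: Let $p\le p_1$, so that $F_H\ge1$.

Let $\tau_0\ge0$ be maximal such that $b=1$ almost everywhere on $(0,\tau_0)$, and suppose $\tau_0<\infty$. Then $z_H>0$ after $\tau_0$. If $\tau_0=0$, this gives $e_H\equiv1$ and $D>0$. If $\tau_0>0$, then $D(\tau_0)\ge0$, and $e_L=0$ until slightly after $\tau_0$. Also $e_H$ equals $1$ or increases strictly after $\tau_0$. In both cases $D>0$ just after $\tau_0$, contradicting maximality.

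So $x\equiv1$, $e_L\equiv0$ and $D\ge0$. If $F_H>1$, then also $e_H\equiv1$, which is (i). If $F_H=1$, all limit points lie in the segment of (ii).

\textbf{Step 5}: We show that the whole segment occurs at $p=p_1$.

Here $q_H=\pi_H+p$, so $M_t=\sum_{j\le t}(q_H-\mathbf 1\{\omega_j\ne L\})$ is a centered random walk. The difference $q_Ht-N_H(t)-M_t\ge0$ counts the signals $L$ sent by honeypots. Apply Lemma~\ref{lem:strassen} with $f(u)=u$. For every $\epsilon>0$ there are infinitely many $T$ such that every $H$ in $[\epsilon T,T]$ is attacked. Thus $\limsup\hat a_H=1$.

If $\liminf\hat a_H>C_0/r_H$, honeypots eventually send only $H$, and the difference above is eventually constant. Lemma~\ref{lem:strassen} with $f(u)=-u$ then gives $\liminf\hat a_H=0$, a contradiction. So both ends of the segment are limit points. The increments of $\hat a_H$ tend to zero, which proves (ii).
\end{IEEEproof}

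The limit in (iv) has $a_L>0$, so its utility is strictly below $U^*$ by Theorem~\ref{thm:opt}. Thus the perturbation of $p^*$ in \cite{xu} is not needed for convergence. It is needed to select the right equilibrium, and it must be upward.

\subsection{Exact Rate for Two Levels}
Consider cases (iii) and (v), and let $(\kappa_H,a_H^*,a_L^*)$ be the limit. Write $q=q_H$, $\nu^-=\pi_H$ and $\nu^+=\pi_H+p$, so that $\nu^-<q<\nu^+<1$. Define
\begin{align*}
\Psi(y,z)&=\max\Bigl\{\Bigl(1-\frac q{\nu^+}\Bigr)y,\ \Bigl(1-\frac q{\nu^-}\Bigr)y\Bigr\}+z^+-a_H^*z,\\
\sigma^2&=q^2a_H^*(1-a_H^*)\Bigl(\frac{\kappa_H}{\nu^+}+\frac{1-\kappa_H}{\nu^-}-1\Bigr)>0 .
\end{align*}
The function $\Psi$ is convex and positively homogeneous, and it lies between two positive multiples of $|y|+|z|$.

\begin{Theorem}[Law of the iterated logarithm]\label{thm:lil}
In the setting of Theorem~\ref{thm:main}, let $p>p_1$ and $p\ne p^*$. Almost surely, $\hat a_L(t)-a_L^*=O(1/t)$ and
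\[
\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\ \Psi\Bigl(q\bigl(\hat a_H(t)-a_H^*\bigr),\ p\bigl(\kappa_H-\hat x_H(t)\bigr)\Bigr)=\sigma .
\]
\end{Theorem}
\begin{IEEEproof}
Write $a=a_H^*$. Implied constants may depend on the sample path.

\textbf{Step 1}: We decompose the error.

Since $\hat x_L\to1-\kappa_H\ne\kappa_L$, the action at $L$ is eventually $a_L^*\in\{0,1\}$. So $A_L-a_L^*N_L$ is eventually constant, which proves the first assertion. Put
\[
Y_t=\frac{N_H(t)D(t)}{r_H},\qquad Y_t^0=A_H(t)-aN_H(t),\qquad Z_t=q(t+1)-N_H(t)-1 .
\]
The difference $\zeta_t=Y_t^0-Y_t=(r_L/r_H)N_H(\hat a_L-a_L^*)$ is eventually a constant multiple of $N_H/N_L$. It is therefore bounded and has increments $O(1/t)$.

In round $t+1$, let $I$ indicate the signal $H$, and let $\nu_{t+1}\in\{\nu^-,\nu^+\}$ be its conditional probability. Let $\chi_{t+1}$ indicate that $H$ would be attacked. Both $\nu_{t+1}$ and $\chi_{t+1}$ are $\mathcal F_t$-measurable, and they follow the signs of $Y_t$ and $Z_t$ respectively. Thus $(1-q/\nu_{t+1},\,\chi_{t+1}-a)$ is a subgradient of $\Psi$ at $(Y_t,Z_t)$, however ties are broken. Its inner product with the increment $(I(\chi_{t+1}-a),\,q-I)$ of $(Y^0,Z)$ is the martingale difference
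\[
M_{t+1}-M_t=q(\chi_{t+1}-a)(1-I/\nu_{t+1}).
\]
Hence $\Psi_t=\Psi(Y_t,Z_t)$ satisfies
\begin{equation}\label{decomp}
\Psi_{t+1}-\Psi_t=(M_{t+1}-M_t)+(Q_{t+1}-Q_t)+O(1/(t+1)),
\end{equation}
where $M_0=Q_0=0$ and $Q$ sums the nonnegative remainders in the subgradient inequalities for the two coordinates.

\textbf{Step 2}: We bound the remainders.

Fix an integer $B\ge2$ and consider the event $\sup_t|\zeta_t|\le B-2$. These events cover almost all paths. On this event $Q$ has bounded increments, and it increases only at times with $\min(|Y_t^0|,|Z_t|)\le B$. Call such times \emph{visits}.

Divide $\{0,\dots,T-1\}$ into at most $n=\lceil\sqrt T\rceil$ blocks of length at most $n$. Call a block \emph{high} if $\max(|Y^0|,|Z|)>n+B$ at its start. In a high block, one coordinate stays outside $[-B,B]$ with a fixed sign. Until $|\zeta_t|$ first exceeds $B-2$, the other coordinate then has a drift of fixed sign bounded away from zero. This drift is $q-\nu^\pm$ for $Z$ and $\nu_{t+1}(\chi_{t+1}-a)$ for $Y^0$.

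Let $V_T$ count the visits in high blocks before that stopping time. Applying Lemma~\ref{lem:visits} conditionally in each block gives $\mathbb Ee^{\lambda V_T}\le2^n$. So $\Pr(V_T>2n/\lambda)\le e^{-n}$, and $V_T=O(\sqrt T)$ by the Borel--Cantelli lemma.

Let $t_0\le T$ be the last time with $\max(|Y^0|,|Z|)\le2n+B$. Every $t\in(t_0,T)$ lies in a high block. Thus $\Psi_{t_0}$ and $Q_T-Q_{t_0}$ are both $O(\sqrt T)$. Summing \eqref{decomp} from $0$ and from $t_0$ gives
\begin{equation}\label{sandwich}
M_T-O(\log T)\le\Psi_T\le\max_{t\le T}(M_T-M_t)+O(\sqrt T).
\end{equation}

\textbf{Step 3}: We compute the variation of $M$.

By Theorem~\ref{thm:main}, $Y_T^0$ and $Z_T$ are $o(T)$. So is $M_T$, and hence so is $Q_T$. The part of $Q$ due to $Z$ then gives $\sum_{t\le T}(\chi_t-a)(q-I_t)=o(T)$. Adding $Y_T^0=\sum_{t\le T}I_t(\chi_t-a)$ shows that $\sum_{t\le T}(\chi_t-a)=o(T)$. The martingale strong law applied to $Y^0$ also gives $\sum_{t\le T}\nu_t(\chi_t-a)=o(T)$.

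As $\nu^+\ne\nu^-$, the sum of $\chi_t-a$ is $o(T)$ separately over the rounds with $\nu_t=\nu^+$ and those with $\nu_t=\nu^-$. These rounds have limiting frequencies $\kappa_H$ and $1-\kappa_H$. Since $(\chi_t-a)^2=a(1-a)+(1-2a)(\chi_t-a)$, we obtain
\[
\frac{\langle M\rangle_T}{T}=\frac{q^2}{T}\sum_{t\le T}(\chi_t-a)^2\Bigl(\frac1{\nu_t}-1\Bigr)\longrightarrow\sigma^2 .
\]
The limit functions in Lemma~\ref{lem:strassen} satisfy $f(1)-f(u)\le1$, and one of them has $f(1)=1$. So \eqref{sandwich} gives $\limsup\Psi_T/\sqrt{2T\log\log T}=\sigma$. Finally,
\[
Y_t=(1+o(1))\,qt(\hat a_H-a)+O(1),\qquad Z_t=pt(\kappa_H-\hat x_H)+O(1),
\]
which proves the theorem.
\end{IEEEproof}

\subsection{Convergence Analysis for Any Number of Levels}
The comparison of legs above uses $K=2$. For general $K$ we turn to Rule B, under which each round can be undone once nature's draw is known. We bound the increments of the gap by a subgradient at the \emph{new} state, as in be-the-leader arguments \cite{kalai}, and then read the process backward. The gap is the classical Lyapunov function for fictitious play \cite{harris}, and backward martingales are a known tool for reversible processes \cite{lyons}.

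Let $\bar x(t)\in\Delta_K$ be the empirical distribution of the signals sent by honeypots, chosen arbitrarily if there are none. Put
\[
\bar r=\max_mr_m,\qquad \Lambda=\bar r\Bigl(\frac{1+\rho^*/\rho}{\underline\pi}+\frac2p\Bigr).
\]

\begin{Theorem}[Finite-time bound]\label{thm:K}
Let $K\ge2$ and $p\in(0,1)$, and run Algorithm~1 under Rule B. For $T\ge1$ and $\eta\in(0,1)$, put $\ell=\log(4(K+1)(T+1)/\eta)$. With probability at least $1-\eta$,
\begin{equation}\label{bound}
\max\bigl\{\Gamma(\hat x(T),\hat a(T)),\ \Gamma(\bar x(T),\hat a(T))\bigr\}\le\Lambda\Bigl(8\sqrt{\frac{K\ell}{T}}+\frac{5K\ell^2}{T}\Bigr).
\end{equation}
Almost surely, $\operatorname{dist}\bigl((\bar x(t),\hat a(t)),\mathcal E\bigr)=O(\sqrt{\log t/t})$.
\end{Theorem}
\begin{IEEEproof}
\textbf{Step 1}: We bound one increment of the gap.

Let $X_t=(N_m(t),N_m^\circ(t),A_m^\circ(t))_{m=1}^K$. This state determines the current scores $s$, their lowest maximizer $j$, and the numbers $y_m=r_m\mathbf 1\{\hat x_m(t)<\kappa_m\}-c_m$. Put $S(t)=ts$ and $Z(t)=t(\kappa-\hat x(t))$, with $S(0)=Z(0)=0$. By \eqref{G}, $G(S(t),Z(t))=t\,\Gamma(\hat x(t),\hat a(t))$. If $\mathbf 1_j$ denotes the $j$th unit vector, then $(\mathbf 1_j-\kappa,\,y)$ is a subgradient of $G$ at this point.

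A honeypot round leaves the scores unchanged. Hence the signal of round $t$ is $m(\omega_t)$, where $m(0)=j$ and $m(\omega)=\omega$ otherwise. With $\pi=(\pi_1,\dots,\pi_K)$,
\begin{align}
Z(t)-Z(t-1)&=\kappa-(\mathbf 1_{m(\omega_t)}-\pi)/p,\label{dZ}\\
S_m(t)-S_m(t-1)&=s_m+\frac{\mathbf 1\{\omega_t=m\}}{\pi_m}(y_m-s_m)+\varepsilon_m(t).\label{dS}
\end{align}
Here $\varepsilon_m(t)=0$ unless $\omega_t=m$. In that case, with $n=N_m^\circ(t-1)$,
\begin{equation}\label{eps}
|\varepsilon_m(t)|\le\frac{\bar r}{\pi_m}\cdot\frac{|\pi_m(t-1)-n|}{\max(n,1)} .
\end{equation}
Indeed, the left side of \eqref{dS} equals $s_m+(t-1)(s_m-s_m^{\rm old})$. If $n\ge1$, then $s_m-s_m^{\rm old}=(y_m-s_m)/n$. If $n=0$, then $y_m=s_m$ and $|s_m-s_m^{\rm old}|\le\bar r$.

Let $\psi_t(\omega_t,X_t)$ be the inner product of the subgradient with the right sides of \eqref{dS} and \eqref{dZ}, omitting $\varepsilon$. Convexity gives
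\begin{equation}\label{sum}
T\,\Gamma(\hat x(T),\hat a(T))\le\sum_{t\le T}\psi_t(\omega_t,X_t)+\Bigl(1+\frac{\rho^*}{\rho}\Bigr)\sum_{t\le T}\sum_m|\varepsilon_m(t)| .
\end{equation}
For a \emph{fixed} state $X$,
\begin{equation}\label{centered}
\sum_{\omega=0}^K\pi_\omega\psi_t(\omega,X)=\langle\mathbf 1_j-\kappa,y\rangle+\langle y,\kappa-\mathbf 1_j\rangle=0 .
\end{equation}
Subtracting this mean and using $|y_m-s_m|\le\bar r$ and $|y_m|\le\bar r$ shows that $|\psi_t|\le\Lambda$.

\textbf{Step 2}: We reverse time.

The state $X_t$ depends on $\omega_t$, so \eqref{centered} does not give a forward martingale. However, $X_t$ and $\omega_t$ determine the signal and the action of round $t$, and therefore $X_{t-1}$.

Fix a state $X$ reachable at time $T$, and set $\tilde X_T=X$. Let $\tilde X_{t-1}$ be the unique reachable predecessor of $\tilde X_t$ under $\omega_t$. If there is none, move to an absorbing state on which every $\psi_t$ is zero. Then $\tilde X_t$ depends only on $\omega_{t+1},\dots,\omega_T$. By \eqref{centered}, the terms $\psi_t(\omega_t,\tilde X_t)$ are martingale differences in the order $t=T,\dots,1$. By Azuma's inequality, their sum exceeds $\Lambda\sqrt{6K\ell T}$ with probability at most $e^{-3K\ell}$.

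On $\{X_T=X\}$ the reversed path is the true path. There are at most $(T+1)^{3K}$ choices of $X$, so
\begin{equation}\label{azuma}
\Pr\Bigl(\sum_{t\le T}\psi_t(\omega_t,X_t)>\Lambda\sqrt{6K\ell T}\Bigr)\le\bigl((T+1)e^{-\ell}\bigr)^{3K}\le\frac\eta2 .
\end{equation}

\textbf{Step 3}: We bound the sampling errors.

By Bernstein's inequality, with probability at least $1-\eta/2$,
\begin{equation}\label{bern}
|N_m^\circ(t)-\pi_mt|\le\sqrt{2\pi_mt\ell}+\ell\qquad(0\le m\le K,\ t\le T).
\end{equation}
This implies $\pi_mt\le2N_m^\circ(t)+4\ell$, and then $|N_m^\circ(t)-\pi_mt|\le2\sqrt{N_m^\circ(t)\ell}+4\ell$. By \eqref{eps} and $2+\log T\le\ell$, the last term of \eqref{sum} is at most
\[
\Lambda\sum_{m=1}^K\ \sum_{0\le n<N_m^\circ(T)}\frac{2\sqrt{n\ell}+4\ell}{\max(n,1)}\le\Lambda\bigl(4\sqrt{K\ell T}+4K\ell^2\bigr).
\]
Next, \eqref{xhat} gives at time $T$
\begin{equation}\label{twoest}
pT(\hat x_m-\bar x_m)=(N_0^\circ-pT)\bar x_m+N_m^\circ-\pi_mT .
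\end{equation}
So \eqref{bern} implies $pT\|\hat x-\bar x\|_1\le2\sqrt{K\ell T}+2K\ell$. By \eqref{G}, $\Gamma$ is $\bar r$-Lipschitz in $x$ for this norm. Replacing $\hat x$ by $\bar x$ thus adds at most $\Lambda(\sqrt{K\ell T}+K\ell)$ to $T\Gamma$. With \eqref{azuma} and $\sqrt6+5<8$, this proves \eqref{bound}.

Finally, $\Gamma$ is a maximum of finitely many affine functions, and $\mathcal E=\{\Gamma\le0\}\cap(\Delta_K\times[0,1]^K)$ is nonempty. Hoffman's theorem \cite{hoffman} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence $\operatorname{dist}(\cdot,\mathcal E)\le C\Gamma$ on $\Delta_K\times[0,1]^K$. Take $\eta=T^{-2}$ and apply the Borel--Cantelli lemma.
\end{IEEEproof}

\begin{Remark}
For $p>p^*$, the right side of \eqref{twoest} divided by $\sqrt T$ has a nondegenerate normal limit. So $\hat x$ and $\bar x$ cannot both approach the equilibrium at rate $o(T^{-1/2})$.
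\end{Remark}

The constant $\Lambda$ stays bounded as $p\to p^*$. This allows the perturbation of the optimal ratio to shrink with the horizon.

\begin{Corollary}\label{cor}
Fix $K$, $\gamma$ and the payoffs. For large $T$, put $\delta=(\log T/T)^{1/3}$ and use Rule B with $p=p^*+\delta$. With probability at least $1-2/T$,
\[
|U(\bar x(T),\hat a(T);p)-U^*|\le C\delta,
\]
where $C$ does not depend on $T$.
\end{Corollary}
\begin{IEEEproof}
The number $v=1-\sum_m\kappa_m$ lies between two positive multiples of $\delta$. With $z=\kappa-\hat x(t)$, formula \eqref{G} becomes
\begin{equation}\label{three}
\Gamma_t:=\Gamma(\hat x(t),\hat a(t))=v\max_js_j+\sum_m\kappa_m(\max_js_j-s_m)+\sum_m(r_mz_m^+-c_mz_m).
\end{equation}
All terms are nonnegative. Let $c=\min_{m\ge2}\min(c_m,r_m-c_m)>0$. Since $\sum_mz_m=-v$, we get $z_1\le-v+\Gamma_t/c$.

Apply Theorem~\ref{thm:K} at every $t\le T$ with $\eta=T^{-2}$. For a large constant $C'$, with probability at least $1-1/T$ we have $\Gamma_t<cv$ for all $t\in[C'\delta T,T]$. Level $1$ is then never attacked in this range. Also $N_1^\circ(T)\ge\pi_1T/2$ with probability at least $1-1/T$. On both events, $s_1=O(\delta)$ at time $T$. By the middle sum in \eqref{three}, all scores are $O(\delta)$. Now \eqref{Udiff} gives $U-U^*=-\beta(\rho-\rho^*)+O(\delta)=O(\delta)$.
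\end{IEEEproof}

\section{Illustrative Examples}\label{sec6}
We evaluate the formulas for the parameters of \cite{xu}: $(r_L,r_H)=(10,100)$, $(d_L,d_H)=(20,40)$, $c_H=80$, $c_a=10$ and $\beta=5$. These give $\rho^*=\frac12-\frac5{22}\gamma_H$ and $U^*=-\frac52-\frac{679}{22}\gamma_H$.

\textbf{Case 1:} For $\gamma_H=1/2$, we have $p^*=17/61$ and $U^*\approx-17.93$. At every $p>p^*$, Rule A leads to $(a_H,a_L)=(4/5,0)$. At $p=p^*$ it leads to $(9/11,2/11)$, whose utility is about $-19.41$. At $p=0.3$, the constant in Theorem~\ref{thm:lil} is $\sigma\approx0.214$.

\textbf{Case 2:} For $\gamma_H=0.85$, we have $p^*\approx0.235$ and $U^*\approx-28.73$. The ratio $p_1$ recommended for this case in \cite{xu} gives $-33.52$. The three utility formulas printed there agree with Theorem~\ref{thm:opt}: the third is the largest on all of $[0,1]$, so the reported crossing at $\gamma\approx0.79$ does not occur.

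\textbf{Case 3:} Add a middle level with $(r,d,c)=(40,30,20)$, and let $\gamma$ be uniform. Then $p^*=43/153$ and $U^*\approx-17.62$. The optimal profile is $x=(55,44,30)/129$, $a=(0,1/2,4/5)$. Theorem~\ref{thm:K} and Corollary~\ref{cor} apply to Rule B in this game.

\section{Conclusion}\label{sec7}
For two liveness levels, the learning algorithm of \cite{xu} approaches the equilibrium set almost surely at every honeypot ratio. Its limit set is explicit, and so is its rate when the equilibrium is unique and mixed. For any finite number of levels, Rule B approaches the equilibrium set at rate $O(\sqrt{\log t/t})$. In both settings, a defender obtains nearly the optimal equilibrium utility by choosing a ratio slightly above the value $p^*$ in \eqref{kappa}.

Three questions remain open. We have not determined whether Rule A converges for $K\ge3$. We prove no rate for Rule A at $p=p^*$. Finally, we do not know whether the exponent $1/3$ in Corollary~\ref{cor} can be improved.

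\section*{Appendix: Proof of Lemma~\ref{lem:critical}}
\begin{IEEEproof}
At $p=p^*$ we have $q_H+q_L=1$ and $0<F<1$.

\textbf{Step 1}: We show that $e_H\le e_L$ wherever a fluid limit has $x=F$.

Suppose that the $i$th occurrence of a level $m$ is attacked, and that the other level $m'$ has occurred $j$ times before it. Then $i\le q_m(i+j)$, that is, $i/q_m\le j/q_{m'}$. Assign to this attack the interval $((i-1)/q_m,\,i/q_m]$. Any later attack at $m'$ receives an interval to the right of $j/q_{m'}$. So all assigned intervals are disjoint, and
\[
\frac{A_H}{q_H}+\frac{A_L}{q_L}\le\max\Bigl\{\frac{N_H}{q_H},\frac{N_L}{q_L}\Bigr\}.
\]
Where a fluid limit has $x=F$, it has $N_m=q_m\tau$. The inequality then reads $e_H+(1-e_L)\le1$.

\textbf{Step 2}: We construct a function with positive drift.

Fix a point $P=(F,e_H^P,e_L^P)$ with $D=0$ and $e_H^P<e_L^P$. For $b\in\{0,1\}$, put
\[
\Sigma_b=\sum_m\frac{r_m\nu_m(b)}{q_m},\qquad \bar e_b=\frac1{\Sigma_b}\sum_m\frac{r_m\nu_m(b)}{q_m}\,e_m^P .
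\]
Level $H$ has more relative weight when $b=1$, so $\bar e_1<\bar e_0$. Choose $\bar e\in(\bar e_1,\bar e_0)$. For the discrete process, let $z_t=t(F-x(t))=(q_Ht-N_H(t))/p$ and $W_t=tD(t)$, and define
\[
V_t=\frac{1-F}{\Sigma_1}W_t^++\frac F{\Sigma_0}(-W_t)^++z_t^+-\bar ez_t\ \ge0 .
\]
The drift of $z_t$ is $F-b$, where $b=b_{t+1}$. If $|z_t|>1/p$, then $z_{t+1}$ has the sign of $z_t$, so the next indicator is $\chi=\mathbf 1\{z_t>0\}$ for either signal. When the signal is $m$,
\[
W_{t+1}-W_t=D(t+1)+\frac{t\,r_m(\chi-e_m(t))}{N_m(t)+1}.
\]
Hence $W_t$ has drift $\Sigma_b(\chi-\bar e_b)+o(1)$, where $o(1)$ refers to $t\to\infty$ with the state $(x,e_H,e_L)$ tending to $P$. By convexity, the drift of $V_t$ is at least
\[
(b-F)(\chi-\bar e_b)+(\chi-\bar e)(F-b)-o(1)=(b-F)(\bar e-\bar e_b)-o(1).
\]
The main term is positive for both values of $b$. So there are a neighborhood $O'$ of $P$ and constants $c,C>0$ with the following property. For large $t$ and states in $O'$, the increments of $V$, $W$ and $z$ are bounded by $C$, and $V$ has drift at least $c$ unless $|z_t|\le1/p$.

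\textbf{Step 3}: We remove the exception $|z_t|\le1/p$.

Let $O$ be an open neighborhood of $P$ with compact closure in $O'$. The state moves by $O(1/t)$ per round there. So for any fixed $n$ and large $t$, a state in $O$ stays in $O'$ for $n$ rounds. All estimates below are made within such a stretch.

Given $n_0$, choose $R$ so large that $V_t\ge R$ implies $|z_t|>(n_0+1)/p$ or $|W_t|>Cn_0$. In the first case, no exception occurs in the next $n_0$ rounds. In the second case, $b$ is constant during these rounds, so $z$ has a constant nonzero drift. By Lemma~\ref{lem:visits}, the expected number of exceptions is then bounded independently of $n_0$. We may therefore fix $n_0$ and $R$ such that
\[
\mathbb E[V_{t+n_0}-V_t\mid\mathcal F_t]\ge1\qquad\text{whenever }V_t\ge R .
\]
Put $\tilde V=(V-R)^+$. Its expected increment over $n_0$ rounds is at least $1$ if $V_t\ge R$, and it is nonnegative otherwise.

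Each signal $H$ lowers $z$ by $q_L/p$, and $V\ge\min(\bar e,1-\bar e)|z|$. So there is a multiple $n$ of $n_0$ such that $n$ consecutive signals $H$ lead from any $V_t<R$ to $V_{t+n}\ge R+1$. Normal nodes produce such a run with probability $\pi_H^n$. Thus, for all large $t$ with state in $O$,
\[
\mathbb E[\tilde V_{t+n}-\tilde V_t\mid\mathcal F_t]\ge\pi_H^n .
\]
Apply the martingale strong law to the centered increments of $\tilde V$ over those blocks $[jn,(j+1)n]$ that start in $O$. It follows that, almost surely, the rescaled $V$ of every fluid limit increases strictly while the state is in $O$. Being nonnegative, it cannot vanish at such a time. Hence no fluid limit has a tie with $x=F$ and state in $O$.

Countably many of these neighborhoods cover all points $P$. Almost surely, then, no fluid limit has a tie with $x=F$ and $e_H<e_L$. Together with Step 1, this proves the lemma.
\end{IEEEproof}

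\end{document}
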